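# Rank Canonical Correlation Analysis under Heavy Censoring: Minimax Rates and the Failure of Pairwise Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank canonical correlation analysis of survival data starts from a matrix of Kendall's τ correlations, each estimated from its own pair of censored variables. We ask how many subjects this matrix requires when censoring is heavy, and whether it can still be estimated one pair at a time. Suppose that $d$ variables are censored independently, and that each censoring survival function is at least a constant times the $\theta$th power of the corresponding survival function. We find the minimax rate in relative spectral norm, up to logarithmic factors, with no model for the dependence. The required sample size is $d^\gamma$, where $\gamma=\max\{1,(1+\theta)/2,\theta-1/2\}$. Under proportional censoring, the exponent changes regime at censoring rates of one half and two thirds. When $\theta>1$, every pair-by-pair estimator needs more than order $d^\theta$ subjects, and so loses a power of $d$. The optimal rate is attained, without knowledge of $\theta$, by making the bivariate tables jointly positive semidefinite before computing τ.

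*Key words and phrases:* Canonical correlation analysis; Kendall's τ correlation; Minimax rate; Right-censoring; Semidefinite programming.

## 1. Introduction

Canonical correlation analysis (CCA; Hotelling, 1936) describes the association between two random vectors through their joint correlation matrix. Using Kendall's τ in that matrix makes the analysis invariant under increasing transformations. For complete data, spectral norm bounds for the Kendall matrix are given by Wegkamp and Zhao (2016) and Han and Liu (2017).

For two censored survival times, estimators of τ are studied by Wang and Wells (2000), Oakes (2008) and Lakhal et al. (2009). He, Zhou and Zou (2024) assemble inverse probability of censoring weighted estimates into a robust rank CCA (RRCCA). Their consistency theorem needs roughly $d^2$ subjects for $d$ variables, and it keeps the probability of complete follow-up away from zero. This excludes even exponential lifetimes with exponential censoring, where the longest lifetimes are almost never seen.

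Those lifetimes matter more as the dimension grows. A tail of probability $t$ changes a single τ by at most order $t^2$, but it can change the matrix by order $dt^2$. A rank CCA must therefore recover the dependence among the longest-lived fraction $d^{-1/2}$ of the population.

In this paper, we determine what this costs. We obtain upper and lower bounds that match up to logarithms for every polynomial rate of loss to follow-up. Once the censoring passes a threshold, no method that computes each τ from its own two variables has the optimal sample size. We construct a pooled estimator that does.

The closest high-dimensional results concern entries that are missing independently of their values. Lounici (2014) treats covariance matrices. Florescu and Perkins (2016) and Cai et al. (2021) find sampling thresholds for unbalanced low-rank matrices. We borrow their device of diagonal deletion, and our minimax lower bound embeds a problem of their type in the tail of a copula. Cao et al. (2023) complete a low-rank second-moment matrix by convex programming. In our problem, missingness depends on the value, no low rank is assumed, and the target is quadratic in the distribution. The last feature is what defeats pairwise estimation. For tail dependence under censoring in fixed dimension, see Bladt (2026).

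Section 2 reviews the RRCCA, and Section 3 defines the pooled estimator. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. A Brief Review of the RRCCA

Let $\mathbf Z=(\mathbf X^{\mathrm T},\mathbf Y^{\mathrm T})^{\mathrm T}$, where $\mathbf X\in\mathbb R^p$, $\mathbf Y\in\mathbb R^q$ and $d=p+q$. For an independent copy $\mathbf Z'$, the Kendall matrix $\mathbf S$ has entries
$$\tau_{kl}=E\{\operatorname{sgn}(Z_k-Z_k')\operatorname{sgn}(Z_l-Z_l')\}.$$
The rank canonical correlations $\tau_1^c\ge\tau_2^c\ge\cdots$ are the singular values of $\mathbf S_{XX}^{-1/2}\mathbf S_{XY}\mathbf S_{YY}^{-1/2}$, padded with zeros. The first canonical vector $\boldsymbol a$ is the leading eigenvector of $\mathbf S_{XX}^{-1}\mathbf S_{XY}\mathbf S_{YY}^{-1}\mathbf S_{YX}$.

For each of $n$ independent subjects, we observe $T_k=\min(Z_k,C_k)$ and $\delta_k=I(Z_k\le C_k)$, for $k=1,\dots,d$. Column $k$ of the data consists of the $n$ values of $(T_k,\delta_k)$. An estimator of $\mathbf S$ is *pairwise* if its $(k,l)$ entry is a function of columns $k$ and $l$ alone. The function is arbitrary, and may depend on $k,l,n,d$. The estimator of He, Zhou and Zou (2024) is pairwise.

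We measure error by
$$\ell(\widehat{\mathbf S},\mathbf S)=\|(\mathbf S+\mathbf I)^{-1/2}(\widehat{\mathbf S}-\mathbf S)(\mathbf S+\mathbf I)^{-1/2}\|,$$
where $\|\cdot\|$ is the spectral norm. This loss is equivalent to $\|\widehat{\mathbf S}-\mathbf S\|$ when $\|\mathbf S\|$ is bounded, and it controls the CCA even when $\|\mathbf S\|$ is large (Corollary 1).

## 3. Methodology

Let $F_k(z)=\Pr(Z_k>z)$ and $G_k(z)=\Pr(C_k>z)$. The matrices below are divided into blocks by variable, and $\operatorname{off}(\cdot)$ sets the diagonal blocks to zero.

### 3.1 Weighted quadrant moments

Split the sample in half. From the first half, compute the Kaplan–Meier estimators $\widehat F_k$ and $\widehat G_k$. The *cutpoints* of variable $k$ are $-\infty$ and its uncensored times in the first half. They divide the line into *cells*, which are open on the left. For an index $\alpha=(k,c)$, where $c$ is a cutpoint, put
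$$u_\alpha=\widehat F_k(c),\qquad r_\alpha=1-2I(Z_k\le c),\qquad \widehat r_\alpha=1-\frac{2\delta_kI(T_k\le c)}{\widehat G_k(T_k)},$$
with $0/0=0$. Let $\widehat Q$ be the average of $\widehat r\,\widehat r^{\mathrm T}$ over the second half.

### 3.2 The pooled estimator

Consider a matrix $\pi$ indexed by (variable, cell). We call it *coherent* if it is positive semidefinite, each block $\pi_{kk}$ is the diagonal matrix of a probability vector $\pi_k$, and each block $\pi_{kl}$ is a probability table with margins $\pi_k$ and $\pi_l$. The true cell probabilities form a coherent matrix $\pi^0$, namely the second-moment matrix of the cell indicators.

Each $r_\alpha$ is a function of a cell. Thus $\pi$ determines a matrix $Q(\pi)\succeq0$ of expectations of $r_\alpha r_\beta$, which is linear in $\pi$. For coherent $\pi$ and $\mu$, with cells numbered from left to right, define the $d\times d$ matrix
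$$K_{kl}(\pi,\mu)=\sum_{x,y,x',y'}\mu_{kl}(x,y)\,\pi_{kl}(x',y')\operatorname{sgn}(x'-x)\operatorname{sgn}(y'-y),$$
and let $\mathbf S(\pi)=\mathbf I+\operatorname{off}K(\pi,\pi)$.

Given $\epsilon>0$, put $t=(\epsilon/d)^{1/2}$, and *retain* the indices with $u_\alpha\ge t$. A coherent $\pi$ is *$\epsilon$-feasible* if it satisfies two constraints.

(F1) For every $k$ and $u\in[t,1]$, the mass of $\pi_k$ to the right of the last cutpoint with $u_\alpha\ge u$ is at most $4u$.

(F2) On the retained indices, there are a symmetric $A=\operatorname{off}A$ and a block-diagonal $D\succeq0$ such that
$$\pm[\operatorname{off}\{\widehat Q-Q(\pi)\}-A]\preceq\epsilon Q(\pi)+D,\qquad D_{\alpha\alpha}\le\frac{\epsilon}{u_\alpha},\qquad |A_{\alpha\beta}|\le\frac\epsilon d\Big(\frac1{u_\alpha}+\frac1{u_\beta}\Big).$$

For each $\epsilon$, this is a semidefinite feasibility problem of polynomial size. Take the smallest $\epsilon\in\{2^{-i}:1\le i\le\log_2n\}$ for which it has a solution. Let $\widehat\pi$ be a solution, say the one of least Frobenius norm. The *pooled estimator* is $\widehat{\mathbf S}=\mathbf S(\widehat\pi)$. If there is no solution, set $\widehat{\mathbf S}=\mathbf I$.

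**Remark 1.** Semidefiniteness is imposed on the tables, before the quadratic map $K$ is applied. This lets the other variables inform a table whose own tail contains no observations. Coherent matrices form the basic semidefinite relaxation of constraint satisfaction problems (Raghavendra, 2008).

## 4. Theory

We use two conditions.

(A1) The margins of $\mathbf Z$ are continuous, each $C_k\in(-\infty,\infty]$ has no finite atom, and $\mathbf Z,C_1,\dots,C_d$ are mutually independent.

(A2) For some $\theta\ge0$ and $0<c_0\le1$, we have $G_k(z)\ge c_0F_k(z)^\theta$ whenever $F_k(z)>0$.

Condition (A1) is the mutual form of the independence assumed by He, Zhou and Zou (2024). Their positivity condition, when follow-up covers the support of $Z_k$, corresponds to $\theta=0$. Condition (A2) includes the proportional model $G_k=F_k^\theta$ of Koziol and Green (1976), whose censoring rate is $\theta/(1+\theta)$. Define
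$$\psi=\min\Big\{1,\ \Big(\frac dn\Big)^{1/2}+\Big(\frac{d^{(1+\theta)/2}}n\Big)^{1/2}+\Big(\frac{d^{\theta-1/2}}n\Big)^{2/(2\theta+1)}\Big\},\qquad \gamma=\max\Big\{1,\frac{1+\theta}2,\theta-\frac12\Big\}.$$

**Theorem 1.** *Under (A1) and (A2), there are $c,M>0$, depending only on $\theta$ and $c_0$, such that if $n\ge3$ and $\psi\log^8n\le c$, the pooled estimator satisfies*
$$\Pr\{\ell(\widehat{\mathbf S},\mathbf S)\le M\psi\log^8n\}\ge1-M/n .$$

**Corollary 1.** *Suppose that $\mathbf S_{XX},\mathbf S_{YY}\succeq\kappa\mathbf I$ and $\ell=\ell(\widehat{\mathbf S},\mathbf S)\le\kappa/6$. Normalize $\boldsymbol a^{\mathrm T}\mathbf S_{XX}\boldsymbol a=\widehat{\boldsymbol a}^{\mathrm T}\widehat{\mathbf S}_{XX}\widehat{\boldsymbol a}=1$. Then, for an absolute constant $M$,*
$$\max_j|\widehat\tau_j^c-\tau_j^c|\le\frac{M\ell}\kappa,\qquad \min_\pm\|\mathbf S_{XX}^{1/2}(\widehat{\boldsymbol a}\pm\boldsymbol a)\|\le\frac{M\ell}{\kappa(\tau_1^c-\tau_2^c)} .$$

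The lower bounds already hold in the *exponential model*. In this model, (A1) holds, $p=q$, each $Z_k$ is standard exponential, and each $C_k$ is exponential with known rate $\theta$.

**Theorem 2.** *In the exponential model, the following hold for an absolute constant $c>0$.*

*(a) For every estimator, there is a law with $\|\mathbf S-\mathbf I\|\le1/8$ under which $\Pr\{\ell(\widehat{\mathbf S},\mathbf S)\ge c\psi\}\ge1/8$.*

*(b) Let $d$ be large and $n\le d^\gamma$, and normalize $\|\boldsymbol a\|=1$. For every estimator $\widehat{\boldsymbol a}$, there is a law with $\|\mathbf S-\mathbf I\|\le1/8$, $\tau_1^c\ge c$ and $\tau_2^c=0$ under which $\Pr(\min_\pm\|\widehat{\boldsymbol a}\pm\boldsymbol a\|\ge1/6)\ge1/16$.*

*(c) Fix $\rho<1$. If $d\to\infty$ and $n=o(d^{\theta-1/2})$, the two worst-case error probabilities of any test of $\mathbf S=\mathbf I$ against $\tau_1^c\ge\rho$ have sum at least $1-o(1)$.*

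**Theorem 3.** *Let $\theta>1$, $d\to\infty$ and $n=O(d^\theta)$. The exponential model contains three sequences of laws with $\|\mathbf S-\mathbf I\|\le1/8$ such that no pairwise estimator satisfies $\|\widehat{\mathbf S}_{XY}-\mathbf S_{XY}\|=o_p(1)$ under all three.*

Thus, up to logarithms, the minimax rate is $\psi$ and the required sample size is $d^\gamma$. Because $\gamma<\theta$ for every $\theta>1$, pairwise estimation loses a power of $d$ throughout that range; see Table 1. For fixed $d$, the rate is $n^{-\min\{1/2,\,2/(2\theta+1)\}}$, so a single τ loses its root-$n$ rate beyond 60% proportional censoring.

Table 1: Sample size for consistency under proportional censoring, ignoring logarithms

| Censoring rate | $\theta$ | Necessary and sufficient | Necessary for pairwise estimators |
|---|---|---|---|
| at most 1/2 | $\le1$ | $d$ | $d$ |
| 3/5 | 3/2 | $d^{5/4}$ | $d^{3/2}$ |
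| 2/3 | 2 | $d^{3/2}$ | $d^2$ |
| 3/4 | 3 | $d^{5/2}$ | $d^3$ |

The exponents have an informal explanation at the tail level $t=d^{-1/2}$. Each variable must be followed that far in some subject, which needs $nt^{1+\theta}\gtrsim1$. It must also be seen there together with some other variable, which needs $ndt^{1+2\theta}\gtrsim1$. A pairwise estimator detects the quadratic part of τ, of size $t^2$, only when two subjects are seen there in both of its variables. This needs $(nt^{1+2\theta})^2\gtrsim t^2$.

## 5. Conclusion

Under proportional censoring, a rank CCA needs a nearly linear number of subjects exactly when at most half of the data are censored. Beyond that point, the sample size is superlinear, and the optimal exponent requires pooling across pairs of variables.

Several questions remain. We have not optimized the logarithmic factor or studied the estimator numerically, and the semidefinite program is large. Theorem 3 is only a lower bound, and it does not cover pairwise estimates that are pooled afterward. For the canonical correlations alone, without the vectors, our results show that $\gamma$ is sharp only when $\theta\ge2$. Dependent censoring variables may lead to other exponents.

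## A. Appendix

### A.1 The upper bound

We write $a\lesssim b$ if $a\le Mb$, where $M$ depends only on $\theta$ and $c_0$. At the cost of constants, let each half have $n$ subjects, and put $L=\log n$. We may assume that $\theta\ge1$, because the classes (A2) increase with $\theta$ and $\psi$ has the same order for all $\theta\le1$. Taking $c$ small in Theorem 1 ensures that $n$ is large and $d<n$.

Fix the dyadic $\epsilon\in[L^7\psi,2L^7\psi)$, so that $\epsilon\le1/2$, and let $t=(\epsilon/d)^{1/2}$. Then
$$n\ge L^{10}\max\{d\epsilon^{-2},\ d^{(1+\theta)/2}\epsilon^{-2},\ d^{\theta-1/2}\epsilon^{-\theta-1/2}\}.$$
The quantity $t^{-1-\theta}$ is at most the second term in the maximum if $\theta\le2$, and at most the third if $\theta\ge2$. Hence, for $t/8\le u\le1$,
$$nu^{1+\theta}\gtrsim L^{10},\qquad \frac{du^{1-\theta}+u^{1-2\theta}}n\lesssim\frac\epsilon{L^{10}},\qquad \frac{du^{3-2\theta}+\min(1,du^2)\,du^{1-\theta}}n\lesssim\frac{\epsilon^2}{L^{10}}.\tag{A.1}$$
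Each term is piecewise a power of $u$, so it suffices to check these at $u=t$, $d^{-1/2}$ and $1$.

**Lemma 1** (Chen et al., 2012, Theorem A.1). *Let $W_i$ be finitely many independent centered matrices with at most $n^3$ rows and columns. Put $m=\lceil6L\rceil$, $R=(E\max_i\|W_i\|^m)^{1/m}$ and $\sigma^2=\max\{\|\sum EW_iW_i^{\mathrm T}\|,\|\sum EW_i^{\mathrm T}W_i\|\}$. With probability at least $1-n^{-6}$,*
$$\Big\|\sum W_i\Big\|\lesssim\sigma L^{1/2}+RL .$$

The cited theorem bounds the $m$th moment for symmetrically distributed self-adjoint summands. The form above follows by symmetrization, dilation and Markov's inequality.

**Lemma 2.** *With probability $1-O(1/n)$, the first half has the following properties.*

*(a) For all $k$ and all $z$ with $F_k(z)\ge t/4$,*
$$\Big|\frac{\widehat F_k(z)}{F_k(z)}-1\Big|+\Big|\frac{\widehat G_k(z)}{G_k(z)}-1\Big|\lesssim\Big\{\frac L{nF_k(z)^{1+\theta}}\Big\}^{1/2}.$$
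*In particular, the left side is at most $1/2$, and every retained cutpoint has $F_k(c)\ge t/2$.*

*(b) The matrix $\pi^0$ satisfies (F1), and $\|\mathbf S(\pi^0)-\mathbf S\|\lesssim\epsilon$.*

*Proof of Lemma 2.* Fix $k$, and let $H=F_kG_k\ge c_0F_k^{1+\theta}$. Each event below fails with probability $O(n^{-3})$, so union bounds apply.

(a) Apply Chernoff's bound at the dyadic levels of $H$. It shows that the number at risk satisfies $Y(z)\ge nH(z)/4$ wherever $F_k(z)\ge t/8$. Fix $z_0$ with $F_k(z_0)=2^{-i}\ge t/8$. For either cumulative hazard $\Lambda$, consider the Nelson–Aalen error martingale on $(-\infty,z_0]$, stopped when $Y<nH/4$. Its jumps are at most $v=4/\{nH(z_0)\}$. So is its predictable variation $\int d\Lambda/Y$, because $d\Lambda\le-dH/H$.

By Bernstein's inequality for martingales (Shorack and Wellner, 1986, Appendix B), its absolute supremum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2vx/3)\}$. The supremum is therefore $O\{(vL)^{1/2}\}$. The negative logarithm of the Kaplan–Meier estimator differs from the Nelson–Aalen estimator by $O(\sum_{y\ge Y(z_0)}y^{-2})=O(v)$. This proves the bound. The last claim follows by monotonicity of $\widehat F_k$.

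(b) On $\{\delta_k=1\}$, the uniform variable $U_k=F_k(Z_k)$ has subdensity at least $c_0u^\theta$. For a large constant $M$, with the stated probability, every interval of subprobability at least $ML/n$ contains an uncensored first-half value of $U_k$. By (A.1), for $t\le u\le1/4$ there is then a cutpoint with $F_k(c)\in[2u,4u]$. It has $\widehat F_k(c)\ge u$, which gives (F1).

Likewise, a cell containing a point with $F_k=u\ge t$ has probability $O\{L/(nu^\theta)\}$. Two independent subjects therefore share a cell with probability at most
$$t^2+O\Big(\int_t^1\frac{L\,du}{nu^\theta}\Big)\lesssim t^2+\frac{L^2t^{1-\theta}}n\lesssim t^2 .$$
Thus the entries of $\mathbf S(\pi^0)-\mathbf S$ are $O(t^2)$, and its norm is $O(dt^2)=O(\epsilon)$. □

The next lemma is deterministic. It is where coherence is used.

**Lemma 3.** *If $\pi$ and $\pi'$ are $\epsilon$-feasible, then $\pm\{\mathbf S(\pi')-\mathbf S(\pi)\}\preceq M\epsilon\{\mathbf S(\pi)+L\mathbf I\}$.*

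*Proof of Lemma 3.* For each variable, merge the cells to the right of the last retained cutpoint. This preserves coherence and the retained part of $Q$. By (F1), it changes each entry of $\mathbf S(\cdot)$ by at most $2(4t)^2$, and so changes the matrix by at most $32\epsilon$ in norm. We may therefore work with the merged cells.

For a cell $x=(c,c']$ of variable $k$, the function $\operatorname{sgn}(\cdot-x)$ equals $(r_{k,c}+r_{k,c'})/2$. For the last cell $(c,\infty)$, it equals $(r_{k,c}-r_{k,-\infty})/2$. Let $J$ be the block-diagonal matrix whose rows hold these coefficients. Let $u_x$ be the smaller $u_\alpha$ of the two indices used for $x$.

Take $\mu\in\{\pi,\pi'\}$. By (F1), the last cell has $\mu_k$-mass at most $4t$, and the other cells with $u\le u_x<2u$ have total mass at most $8u$. Summing over dyadic $u$ gives
$$\sum_x\mu_k(x)/u_x\lesssim L.\tag{A.2}$$

Fix a unit vector $w\in\mathbb R^d$. The matrix $\mu^w$ with blocks $w_kw_l\mu_{kl}$ is positive semidefinite, and
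$$w^{\mathrm T}K(\pi,\mu)w=\langle\mu^w,JQ(\pi)J^{\mathrm T}\rangle\ge0 .$$
Subtracting the two versions of (F2) gives
$$\pm[\operatorname{off}\{Q(\pi')-Q(\pi)\}-(A-A')]\preceq\epsilon\{Q(\pi)+Q(\pi')\}+D+D'.$$
Conjugate by $J$, and take the inner product with $\mu^w$. Because $\mu_{kk}$ is diagonal and $(JDJ^{\mathrm T})_{xx}\le\epsilon/u_x$, the terms $D$ and $D'$ contribute $O(\epsilon L)$ by (A.2). Because $|(JAJ^{\mathrm T})_{xy}|\le(\epsilon/d)(1/u_x+1/u_y)$, the terms $A$ and $A'$ contribute $O(\epsilon L\|w\|_1^2/d)=O(\epsilon L)$.

Let $h_0,h_1,h_2$ be the values of $w^{\mathrm T}Kw$ at $(\pi,\pi)$, $(\pi,\pi')$ and $(\pi',\pi')$. Let $h_i^\circ$ be the corresponding values for $\operatorname{off}K$, so that $|h_i-h_i^\circ|\le1$. Since $K$ is symmetric in its two arguments, the choices $\mu=\pi$ and $\mu=\pi'$ give
$$|h_{i+1}^\circ-h_i^\circ|\le\epsilon(h_i+h_{i+1})+O(\epsilon L),\qquad i=0,1.$$
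As $\epsilon\le1/2$, we obtain first $h_1\lesssim h_0+L$, and then $h_2\lesssim h_0+L$. Hence $|h_2^\circ-h_0^\circ|\lesssim\epsilon(h_0+L)$. Finally, $h_0\le w^{\mathrm T}\mathbf S(\pi)w$. □

**Lemma 4.** *Given a first half as in Lemma 2, $\pi^0$ satisfies (F2) with probability $1-O(1/n)$.*

*Proof of Lemma 4.* We work on the retained indices. Write $Q=Q(\pi^0)$, and let $P_n$ denote the average over the second half. Say that a symmetric $\Delta$ has *size* at most $a$ if (F2) holds for $\pi^0$ with $\Delta$ in place of $\widehat Q-Q$ and $a$ in place of $\epsilon$. Size is subadditive.

Suppose that $\pm\Delta\preceq aQ+D$, where $D\succeq0$ is block diagonal and $D_{\alpha\alpha}\le a/u_\alpha$. Then $\Delta$ has size at most $3a$, because the inequality also holds for the block-diagonal parts and $Q$ has unit diagonal.

*Step 1: Factorization.* A variable has at most $n+1$ cells. Each initial run of cells is a disjoint union of $O(L)$ dyadic runs, and each cell lies in $O(L)$ dyadic runs. The rescaled indicators of these runs form a vector $\phi_k=\phi_k(Z_k)$ of dimension $O(n)$, with
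$$\|\phi_k\|\le1,\qquad I(Z_k\le c)=b_\alpha^{\mathrm T}\phi_k,\qquad\|b_\alpha\|\lesssim L .$$
The constant $1$ has such a representation too. Stacking the $\phi_k$ gives $r=B\phi$, where $B$ is block diagonal with rows of norm $O(L)$.

For the $O(L)$ integers $j\ge0$ with $t_j=2^{-j}\ge t/2$, put $I_j=(t_j/2,t_j]$ and $g_j=t_j^\theta$. Define vectors $\chi^j$ and $\xi^j$ with blocks
$$\chi_k^j=\Big\{\frac{G_k(Z_k)}{\widehat G_k(Z_k)}-1\Big\}I(U_k\in I_j)\phi_k,\qquad \xi_k^j=\frac{\delta_k-G_k(Z_k)}{\widehat G_k(Z_k)}I(U_k\in I_j)\phi_k .$$
Let $B_j$ be block diagonal with rows $-2b_\alpha^{\mathrm T}I(u_\alpha\le2t_j)$. If $Z_k\le c$ for a retained $c$, then Lemma 2(a) shows that $U_k$ lies in some $I_j$, and that $u_\alpha\le2t_j$. Therefore
$$\widehat r=r+\sum_je_j,\qquad e_j=B_j(\chi^j+\xi^j).$$
The matrix $\Gamma_j=B_jB_j^{\mathrm T}/t_j$ is block diagonal, with $(\Gamma_j)_{\alpha\alpha}\lesssim L^2/u_\alpha$. For any $W$,
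$$\pm(B_jWB_{j'}^{\mathrm T}+B_{j'}W^{\mathrm T}B_j^{\mathrm T})\preceq\|W\|(t_jt_{j'})^{1/2}(\Gamma_j+\Gamma_{j'}).\tag{A.3}$$

*Step 2: The complete-data term.* Let $\Sigma=E\phi\phi^{\mathrm T}+\mathbf I$. Since $\|\Sigma^{-1/2}\phi\|^2\le d$, Lemma 1 applies to the whitened summands with $\sigma^2,R\lesssim d/n$. It gives
$$\pm(P_n-E)\phi\phi^{\mathrm T}\preceq M(dL/n)^{1/2}\Sigma .$$
Thus $P_n\phi\phi^{\mathrm T}\preceq2\Sigma$. Because $B\Sigma B^{\mathrm T}=Q+BB^{\mathrm T}$, the matrix $P_nrr^{\mathrm T}-Q$ has size $O\{L^{5/2}(d/n)^{1/2}\}=O(L^{-5/2}\epsilon)$. By Chernoff's bound, we also have $P_nI(U_k\in I_j)\le t_j$ for all $j,k$, with probability $1-O(1/n)$.

From now on, condition on second-half values of $\mathbf Z$ with these properties. The blocks $\xi_k^j$ are then centered, and independent across subjects and variables. With $\nu_j^2=dL/(ng_j)$, Lemma 2(a) gives
$$\|\xi_k^j\|\lesssim\frac1{g_j},\qquad E\|\xi_k^j\|^2\lesssim\frac{I(U_k\in I_j)}{g_j},\qquad \|\chi^j\|^2\lesssim\frac{\nu_j^2}{t_j},\qquad P_n\|\chi^j\|^2\lesssim\nu_j^2 .$$

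Let $y$ be a vector function of $\mathbf Z$ with $\|P_nyy^{\mathrm T}\|\lesssim1$, $P_n\|y\|^2\lesssim d$ and $\|y\|^2\lesssim d/t$. Then
$$\|P_ny\chi^{j\mathrm T}\|+\|P_ny\xi^{j\mathrm T}\|\lesssim\nu_j.\tag{A.4}$$
The first term is bounded by the Cauchy–Schwarz inequality. For the second, apply Lemma 1 with one summand for each subject and variable. Here $\sigma^2\lesssim d/(ng_j)$ and $R\lesssim(d/t)^{1/2}/(ng_j)$, and $RL\lesssim\nu_j$ because $ntg_j\gtrsim L$. We use (A.4) for $y=\Sigma^{-1/2}\phi$ and for $y=\chi^{j'}/\nu_{j'}$.

*Step 3: The linear terms.* We bound $\Delta_j=P_n(re_j^{\mathrm T}+e_jr^{\mathrm T})$ in two ways. First, (A.4) gives
$$\pm\Delta_j\preceq M\nu_jt_j^{1/2}(Q+BB^{\mathrm T}+\Gamma_j),$$
so $\Delta_j$ has size $O\{L^{5/2}(dt_j^{1-\theta}/n)^{1/2}\}$.

Second, for $\beta=(k,c)$,
$$(e_j)_\beta=-2\{\delta_k/\widehat G_k(Z_k)-1\}I(U_k\in I_j,\ Z_k\le c).$$
Hence $P_nr_\alpha(e_j)_\beta$ has mean $O[\{t_jL/(ng_j)\}^{1/2}]$, variance $O\{t_j/(ng_j)\}$ and summands $O\{1/(ng_j)\}$. By Lemma 1 for scalars, (A.1) and a union bound, all these entries are $O[\{t_jL/(ng_j)\}^{1/2}]$. They vanish unless $u_\beta\le2t_j$. Taking $A=\operatorname{off}\Delta_j$ shows that $\Delta_j$ has size $O\{L^{1/2}(dt_j^2\cdot dt_j^{1-\theta}/n)^{1/2}\}$.

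By (A.1), the smaller of the two bounds is $O(L^{-5/2}\epsilon)$.

*Step 4: The quadratic terms.* Consider $P_n(e_je_{j'}^{\mathrm T}+e_{j'}e_j^{\mathrm T})$. By (A.3), (A.4) and (A.1), the parts with a factor $\chi$ have size $O(L^2\max_j\nu_j^2t_j)=O(L^{-7}\epsilon)$.

It remains to bound $P_nW$, where $W=\operatorname{off}(\xi^j\xi^{j'\mathrm T})$. This matrix is centered. Regarding blocks as vectors padded with zeros, we have
$$EWW^{\mathrm T}=\sum_{k\ne l}E\|\xi_l^{j'}\|^2\,E\xi_k^j\xi_k^{j\mathrm T}.$$
The right side is block diagonal, and its $k$th block has norm $O\{\sum_lI(U_k\in I_j,U_l\in I_{j'})/(g_jg_{j'})\}$. The same argument applies to $EW^{\mathrm T}W$. Summing over subjects gives
$$\sigma^2\lesssim\frac{d\min(t_j,t_{j'})}{ng_jg_{j'}}\le\frac{d(t_jt_{j'})^{1/2}}{ng_jg_{j'}} .$$

Next, $\|\xi^j\|^2$ is a sum of independent nonnegative terms bounded by $O(g_j^{-2})$, with total mean $O(d/g_j)$. By Bernstein's inequality, $(E\|\xi^j\|^{2m})^{1/m}\lesssim R_j=d/g_j+L/g_j^2$. Since $\|W\|\le2\|\xi^j\|\|\xi^{j'}\|$ and $n^{1/m}\le e$, we get $R\lesssim(R_jR_{j'})^{1/2}/n$. By Lemma 1, (A.3) and (A.1), this part has size at most a constant times
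$$L^{5/2}\max_j\Big(\frac{dt_j^{3-2\theta}}n\Big)^{1/2}+L^4\max_j\frac{dt_j^{1-\theta}+t_j^{1-2\theta}}n\lesssim L^{-5/2}\epsilon .$$

Steps 2–4 split $\widehat Q-Q$ into $O(L^2)$ terms. Its size is therefore $O(L^{-1/2}\epsilon)$, which is at most $\epsilon$ for large $n$. □

*Proof of Theorem 1.* By Lemmas 2 and 4, $\pi^0$ is $\epsilon$-feasible with probability $1-O(1/n)$. The level selected by the estimator is then at most $\epsilon$. Raising the level only weakens (F1) and (F2), so $\widehat\pi$ is also $\epsilon$-feasible. Lemmas 3 and 2(b) now give $\ell(\widehat{\mathbf S},\mathbf S)\lesssim\epsilon L\lesssim L^8\psi$. □

*Proof of Corollary 1.* Let $\mathbf S_0=\operatorname{diag}(\mathbf S_{XX},\mathbf S_{YY})$. Since $\mathbf S\preceq2\mathbf S_0$ and $\kappa\le1$, we have $\mathbf S+\mathbf I\preceq3\mathbf S_0/\kappa$. Hence
$$\|\mathbf S_0^{-1/2}(\widehat{\mathbf S}-\mathbf S)\mathbf S_0^{-1/2}\|\le3\ell/\kappa\le1/2 .$$
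A CCA is equivariant under a change of basis within each set, so we may take $\mathbf S_0=\mathbf I$. Then $\widehat{\mathbf S}_{XX}^{-1/2}$ and $\widehat{\mathbf S}_{YY}^{-1/2}$ are within $O(\ell/\kappa)$ of $\mathbf I$, and $\widehat{\mathbf S}_{XY}$ is within $O(\ell/\kappa)$ of $\mathbf S_{XY}$. The claims follow from Weyl's inequality and the singular vector bound of Wedin (1972). □

### A.2 The lower bounds

Fix $0<t\le1/2$, put $g=t^\theta$, and let $Z_k=-\log U_k$. A subject is *ordinary* with probability $1-2t$, in which case its $U_k$ are independent and uniform on $(t,1-t)$. Otherwise, it is *extreme*.

For an extreme subject, independent fair coins declare each coordinate *early* or *late*. An early $U_k$ is uniform on $(1-t,1)$, independently of everything else. A late one equals $tV_k$. Here the $V_k$ are marginally uniform on $(0,1)$, and are independent given a latent variable $\omega$ of the subject. Each $U_k$ is then uniform, so the law belongs to the exponential model.

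Given the classes and latent variables of two subjects, the signs $\operatorname{sgn}(U_k-U_k')$ are independent over $k$. Their means vanish unless both subjects are extreme. In that case, they equal $\frac14E\{\operatorname{sgn}(V_k-V_k')\mid\omega,\omega'\}$. Thus
$$\tau_{kl}=\frac{t^2}4\,\tau(V_k,V_l),\qquad k\ne l.\tag{A.5}$$

Call a coordinate *exposed* if it is late and $C_k>-\log t$. The coordinates of an extreme subject are exposed independently, with probability $g/2$ each. A late coordinate that is not exposed is censored, whatever the value of $V_k$. Hence the data are a function of the exposed $V_k$ and of auxiliary variables. The latter include the exposure pattern, have a fixed law, and are independent of all the $(\omega,V)$.

*Proof of Theorem 2.* Let $\omega$ be a fair sign, and let $v\in[-1,1]^d$. Given $\omega$, let $V_k$ be uniform on $(1/2,1)$ with probability $(1+v_k\omega)/2$, and uniform on $(0,1/2)$ otherwise. Then $E\{\operatorname{sgn}(V_k-V_k')\mid\omega,\omega'\}=v_k(\omega-\omega')/2$, and (A.5) gives
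$$\mathbf S=\mathbf I+\frac{t^2}8\operatorname{off}(vv^{\mathrm T}).$$

(a) For $\zeta\in\{\pm1\}^p$, put $v_k=b(1+h\zeta_k)/4$ for $k\le p$, and $v_k=b$ for $k>p$. We use three choices of parameters.

| $t$ | $b$ | $h$ |
|---|---|---|
| $1/2$ | $d^{-1/2}$ | $\min\{1,(d/n)^{1/2}\}$ |
| $d^{-1/2}/2$ | $1$ | $\min\{1,(d^{(1+\theta)/2}/n)^{1/2}\}$ |
| $\min\{d^{-1/2},(nd)^{-1/(1+2\theta)}\}/2$ | $1$ | $1$ |

In each case, $dt^2b^2\le1/4$, so that $\|\mathbf S-\mathbf I\|\le1/8$. Also, $ntg\min(1,dg)\,b^2h^2\le1$.

Flipping $\zeta_k$ changes the law of a subject's exposed values only if coordinate $k$ and another coordinate are both exposed. This has probability at most $tg\min(1,dg)$. Even if $\omega$ is then revealed, the Kullback–Leibler divergence is at most $b^2h^2/3$, by the chi-square bound for Bernoulli laws. The divergence for the whole sample is thus at most $1/3$.

Give $\zeta$ the uniform prior. By Pinsker's inequality, any estimate of $\zeta_k$ is wrong with probability at least $1/4$. It follows that at least $p/8$ signs are wrong with probability at least $1/8$.

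Now estimate the signs by rounding the entries of $\widehat{\mathbf S}_{XY}\mathbf 1/p$, whose targets are $t^2b^2(1+h\zeta_k)/32$. If $p/8$ signs are wrong, then
$$3\,\ell(\widehat{\mathbf S},\mathbf S)\ge\|\widehat{\mathbf S}_{XY}-\mathbf S_{XY}\|\ge\frac{p\,t^2b^2h}{32\sqrt8}.$$
The largest of the three resulting bounds is at least $c\psi$.

(b) If $n\le d^\gamma$, one of the three choices has $h=1$ and $dt^2b^2=1/4$. Then $\mathbf S_{XY}$ has rank at most one, and $(v_1,\dots,v_p)$ is an eigenvector of $\mathbf S_{XX}$ when it is nonzero. Outside a set of prior probability $e^{-p/8}$, at least $p/4$ of the signs are positive. In that case, $\tau_1^c\ge c$, and $\boldsymbol a$ is the normalized indicator of $\{k:\zeta_k=1\}$.

Estimate $\zeta_k=1$ when $|\widehat a_k|>1/(2\sqrt p)$. Each wrong sign adds at least $1/(4p)$ to $\|\widehat{\boldsymbol a}\pm\boldsymbol a\|^2$. This quantity is therefore at least $1/32$, with probability at least $1/8-e^{-p/8}$.

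(c) Take $t=\beta d^{-1/2}$, and compare $v=0$ with $v$ uniform on $\{\pm1\}^d$. For the latter, $\tau_1^c\to\beta^2/(16+\beta^2)$, which exceeds $\rho$ for a large constant $\beta$.

Join subject $i$ to variable $k$ when that coordinate is exposed. If this bipartite graph is a forest, the signs $v_k\omega_i$ on its edges are independent and fair. The exposed values then have the same law as when $v=0$. The expected number of cycles is at most $\sum_{m\ge2}(ndtg^2/2)^m$. This tends to zero, because $ndtg^2=\beta^{1+2\theta}nd^{1/2-\theta}$. □

**Lemma 5.** *Let $\Phi_n\to0$ in probability. Suppose that, conditionally on a σ-field $\mathcal G_n$, the variable $\Phi_n$ is either (i) a sum of independent terms bounded by one, or (ii) a polynomial of degree at most nine in independent fair signs. Then $E(\Phi_n\mid\mathcal G_n)\to0$ in probability.*

*Proof of Lemma 5.* All moments are conditional. In case (i), subtract a conditionally independent copy of $\Phi_n$. The difference tends to zero in probability. If its variance is $s^2$, its fourth moment is at most $3s^4+4s^2$. The Paley–Zygmund inequality therefore forces $s\to0$ in probability, and so $\Phi_n-E(\Phi_n\mid\mathcal G_n)\to0$.

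In case (ii), Bonami's inequality gives $E\Phi_n^4\le9^9(E\Phi_n^2)^2$ (O'Donnell, 2014, Chapter 9). The Paley–Zygmund inequality then forces $E(\Phi_n^2\mid\mathcal G_n)\to0$ in probability. □

*Proof of Theorem 3.* Take $t=\beta d^{-1/2}$, with a constant $\beta\le1/2$ so small that $ng^2\le1/8$. For $\lambda\in\{0,1/2,1\}$, an extreme subject is *linked* with probability $\lambda$. A linked subject draws one of the four quarters of $(0,1)$ at random, and its $V_k$ are independent and uniform on that quarter. For an unlinked subject, they are independent and uniform on $(0,1)$. The latent variable $\omega$ can be coded by three fair signs.

The mean square of $E\{\operatorname{sgn}(V_k-V_k')\mid\omega,\omega'\}$ is $3/4$ if both subjects are linked, $5/16$ if one is, and zero otherwise. By (A.5), all off-diagonal entries of $\mathbf S$ equal
$$\tau_\lambda=t^2(5\lambda+\lambda^2)/32 .$$
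Thus $\|\mathbf S-\mathbf I\|\le1/8$. Writing $\nabla f=f_0-2f_{1/2}+f_1$, we have $\nabla\tau=t^2/64$.

Suppose that a pairwise estimator is consistent under all three laws. Clip its entries to $[-1,1]$, which changes nothing with probability tending to one. Under each law,
$$\Phi=\frac1d\sum_{k\le p<l}(\widehat S_{kl}-\tau_\lambda)\to0\quad\text{in probability}.$$
Let $\mathcal C$ record which subjects are extreme, and let $\Omega$ be the collection of their latent variables. We show that $E(\Phi\mid\mathcal C)\to0$, and then that this is impossible.

*Step 1.* Given $(\mathcal C,\Omega)$, the columns are independent. If we also condition on the $\mathbf Y$ columns, $\Phi$ is a sum over $k$ of independent terms bounded by one. Its conditional mean is in turn, given $(\mathcal C,\Omega)$, such a sum over $l$. Two applications of Lemma 5(i) give $E(\Phi\mid\mathcal C,\Omega)\to0$ in probability.

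*Step 2.* Fix $\mathcal C$, $k$ and $l$, and let $f(\Omega)=E(\widehat S_{kl}\mid\mathcal C,\Omega)$. Let $\mathcal R$ be the set of subjects exposed in column $k$ or $l$. It is independent of $\Omega$, and contains each extreme subject independently with probability at most $g$. We have $f=E_{\mathcal R}f_{\mathcal R}$, where $|f_{\mathcal R}|\le1$ and $f_{\mathcal R}$ depends only on $(\omega_i)_{i\in\mathcal R}$.

For a set $N$ of subjects, the Hoeffding components therefore satisfy $f^N=E_{\mathcal R}\{I(N\subset\mathcal R)f_{\mathcal R}^N\}$. By the Cauchy–Schwarz inequality and orthogonality,
$$\sum_{|N|\ge4}\|f^N\|_2^2\le g^4E_{\mathcal R}\sum_N\|f_{\mathcal R}^N\|_2^2\le g^4 .$$
Hence the components of $E(\Phi\mid\mathcal C,\Omega)$ that involve four or more subjects have total $L^2$ norm at most $dg^2\le d^{1-\theta}\to0$. What remains is a polynomial of degree at most nine in fair signs. By Lemma 5(ii), $E(\Phi\mid\mathcal C)\to0$ in probability. The law of $\mathcal C$ does not depend on $\lambda$, so
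$$\nabla E(\Phi\mid\mathcal C)\to0\quad\text{in probability}.\tag{A.6}$$

*Step 3.* Given the auxiliary variables, the law of a subject's data in columns $k$ and $l$ depends on $\lambda$ only if both coordinates are exposed. In that case, it is affine in $\lambda$. The conditional mean of $\widehat S_{kl}$ is therefore affine in $\lambda$, unless at least two subjects are exposed in both columns. That event has probability at most $(ntg^2)^2/8$. Hence
$$E|\nabla E(\widehat S_{kl}\mid\mathcal C)|\le(ntg^2)^2/2\le t^2/128 .$$
Since $p^2t^2/d=\beta^2/4$, summing over $k$ and $l$ gives
$$E\big|\nabla E(\Phi\mid\mathcal C)+\beta^2/256\big|\le\beta^2/512 .$$
By Fatou's lemma, this contradicts (A.6). □
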